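# Rényi squashed entanglement: faithfulness, classical communication, and additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seshadreesan, Berta, and Wilde introduced a Rényi squashed entanglement and showed, assuming a data-processing conjecture, that it is an LOCC monotone for $\alpha\in(0,1)\cup(1,2]$. We determine what holds unconditionally for these orders, in finite dimensions. The quantity is monotone under local operations with shared randomness. It differs from the squashed entanglement by at most $75|\alpha-1|(1+\log d)^2$, where $d$ is the smaller local dimension, and it is faithful at all of these orders except $\alpha=2$. However, it is an LOCC monotone at none of them: in large enough dimension, one classical bit can raise it by any amount. It is also additive at none of them. For $\alpha<1$ it even stays bounded on the tensor powers of any full-rank state. In addition, it is lockable, and it is neither monogamous nor asymptotically continuous. The same methods show that the associated Rényi discord is faithful for $\alpha\in(0,1)\cup(1,2)$.

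## 1 Introduction

Many measures of quantum correlation are built from entropies. The squashed entanglement [CW04] is built from the conditional mutual information:
$$E^{\rm sq}(\rho_{AB})=\tfrac12\inf\{I(A;B|E)_\omega:\ \omega_{AB}=\rho_{AB}\}.$$
It is monotone under local operations and classical communication (LOCC), convex, and additive [CW04]. It is also monogamous [KW04], asymptotically continuous [AF04], and faithful, meaning that it vanishes exactly on separable states [BCY11, LW18].

Seshadreesan, Berta, and Wilde [SBW15] defined a Rényi version $E^{\rm sq}_\alpha$ by substituting a Rényi conditional mutual information $I_\alpha(A;B|E)$ from [BSW15]. Their main result is that $E^{\rm sq}_\alpha$ is an LOCC monotone for $\alpha\in(0,1)\cup(1,2]$, provided that $I_\alpha$ obeys data processing on $A$, which they conjectured. They derived faithfulness for $\alpha>1$ from a second conjecture. They left open additivity, monogamy, lockability, and asymptotic continuity, as well as faithfulness of a Rényi discord.

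Later progress has come from changing the definition; see [RRBLT26] for a survey. Rubboli, Arqand, and Wilde [RAW26] proved data processing on both $A$ and $B$ for log-Euclidean conditional mutual informations of order $\alpha<1$. George, Berta, and Tomamichel [GBT26] did so for an interpolated family with $\alpha\in[1/2,1]$. Lami [L26] proved that $E^{\rm sq}$ is a strong converse rate for distillation, an application proposed in [SBW15], using a different Rényi functional. To our knowledge, the questions about $E^{\rm sq}_\alpha$ itself have remained open.

This paper answers them. Both the positive and the negative answers have to deal with the infimum over extensions of unbounded dimension. A violation of data processing by some tripartite state need not survive that infimum. Likewise, knowing when $I_\alpha$ vanishes does not tell us when its infimum does.

## 2 Overview of results

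Throughout, all systems are finite-dimensional and $\alpha\in(0,1)\cup(1,2]$. No conjecture is assumed.

- $E^{\rm sq}_\alpha$ is symmetric and monotone under local operations with shared randomness. It obeys an exact formula on mixtures whose label is known to both parties (Proposition 3).

- We compare $I_\alpha$ with $I$ uniformly in the conditioning system (Theorem 4). It follows that $E^{\rm sq}_\alpha\to E^{\rm sq}$ as $\alpha\to1$, and that $E^{\rm sq}_\alpha$ and the Rényi discord are faithful for $\alpha<2$ (Corollaries 5 and 13). At $\alpha=2$, faithfulness of $E^{\rm sq}_\alpha$ fails already for two qubits (Proposition 6).

- Monotonicity does not extend to classical communication at any of these orders. Over all dimensions, the increase caused by one bit is unbounded (Theorem 9). So the conclusion of the main result of [SBW15] fails, and not only its hypothesis.

- For $\alpha<1$ and every full-rank $\rho$, the sequence $E^{\rm sq}_\alpha(\rho^{\otimes n})$ is bounded (Theorem 10). Every entangled full-rank state therefore violates additivity at these orders. Additivity also fails for $1<\alpha\le2$ (Theorem 11).

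Together with Proposition 12, these results settle every conditional or open entry of [SBW15, Table 1] in this range of orders.

## 3 Preliminaries

**States and norms.** Logarithms are natural. As in [SBW15], powers of positive semidefinite operators are taken on their supports. We write $\Phi$ for the maximally entangled state of two $m$-dimensional systems and $\pi$ for their joint maximally mixed state. We set
$$\gamma=\alpha-1,\qquad g=|\gamma|,\qquad d=\min\{\dim A,\dim B\},\qquad L=1+\log d .$$

For a vector $v$ on $ABEF$, let $\|v\|_p$ be the $\ell_p$ norm of its Schmidt coefficients across the cut $BE:AF$. This is the Schatten norm of $v$ regarded as a matrix across that cut. For $|\operatorname{Re}z|\le1$, put $p(z)=2/(1+\operatorname{Re}z)$. Then $p(z)$ and $p(-\bar z)$ are conjugate exponents.

If a unit vector has Schmidt decomposition $W=\sum_ks_k\,e_k\otimes f_k$ with $s_k>0$, let $W[z]=\sum_ks_k^{1+z}e_k\otimes f_k$. Then $\|W[z]\|_{p(z)}=1$. For real $x\in(-1,1]$, every vector $v$ equals $\|v\|_{p(x)}W[x]$ for some unit vector $W$, and then
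$$\langle W[-x],v\rangle=\|v\|_{p(x)} .\tag{1}$$
Inner products are antilinear in the first argument.

We use the following known facts about Schatten norms.

- *Three-lines theorem* (see, e.g., [B13, W15]). If a matrix function $Z$ is holomorphic and bounded on a closed vertical substrip of $|\operatorname{Re}z|\le1$, then $x\mapsto\log\sup_t\|Z(x+it)\|_{p(x)}$ is convex there.

- *Uniform smoothness* [BCL94, M67]:
$$\|X+Y\|_p^2+\|X-Y\|_p^2\le2\|X\|_p^2+2(p-1)\|Y\|_p^2\qquad(p\ge2),\tag{2}$$
$$\|X+Y\|_p^p+\|X-Y\|_p^p\le2\|X\|_p^p+2\|Y\|_p^p\qquad(1\le p\le2).\tag{3}$$

- *Ricard's theorem* [R15]. For $0<s\le1$, the map $X\mapsto X|X|^s$ is Lipschitz from the unit ball of the 2-norm to the $2/(1+s)$-norm, with a constant independent of dimension.

**The Rényi quantities.** The definitions in [BSW15, SBW15] are
$$I_\alpha(A;B|E)_\omega=\frac\alpha\gamma\log\operatorname{Tr}\Big\{\Big(\omega_E^{\gamma/2}\operatorname{Tr}_A\big\{\omega_{AE}^{-\gamma/2}\omega_{ABE}^{\alpha}\omega_{AE}^{-\gamma/2}\big\}\omega_E^{\gamma/2}\Big)^{1/\alpha}\Big\},\tag{4}$$
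$$E^{\rm sq}_\alpha(\rho_{AB})=\tfrac12\inf\{I_\alpha(A;B|E)_\omega:\ \omega_{AB}=\rho_{AB}\}.$$
Substitution gives $I_\alpha=0$ when $\omega_{ABE}=\omega_A\otimes\omega_{BE}$. We use three unconditional results of [SBW15]: $E^{\rm sq}_\alpha$ vanishes on separable states, is subadditive on tensor products, and equals $\log m$ on $\Phi$.

**A four-party formula.** For a unit vector $\psi$ on $ABEF$, with marginals $\psi_E$, $\psi_F$, and so on, define
$$V_\psi(z)=\psi_E^{z/2}\psi_F^{z/2}\psi_{AE}^{-z/2}|\psi\rangle,\qquad N_\psi(x)=\|V_\psi(x)\|_{p(x)} .$$
Since $\operatorname{Tr}_F\{\psi_F^{\gamma/2}|\psi\rangle\langle\psi|\psi_F^{\gamma/2}\}=\psi_{ABE}^\alpha$, the operator raised to the power $1/\alpha$ in (4) is the $BE$ marginal of $V_\psi(\gamma)$. Hence
$$I_\alpha(A;B|E)_\psi=\frac2\gamma\log N_\psi(\gamma),\qquad E^{\rm sq}_\alpha(\rho)=\inf_{\psi:\ \psi_{AB}=\rho}\ \frac1\gamma\log N_\psi(\gamma).\tag{5}$$
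Because $\psi_{AE}^{s}|\psi\rangle=\psi_{BF}^{s}|\psi\rangle$, the value $N_\psi$ is unchanged by the exchange $(A,E)\leftrightarrow(B,F)$. This is the duality relation of [BSW15].

The next two lemmas are proved in the appendix.

**Lemma 1.** *For every unit vector $\psi$:*

1. *$\|V_\psi(z)\|_{p(z)}\le\max\{1,d^{\operatorname{Re}z}\}$ for $|\operatorname{Re}z|\le1$.*
2. *$N_\psi(g)N_\psi(-g)\ge1$.*
3. *If $\dim A=\dim B=m$, then $\|\Phi_{AB}V_\psi(-g)\|_{p(-g)}\le m^{-g}$.*

Parts 1 and 2 give $0\le I_\alpha\le2\log d$, and $I_{1-g}\le I_{1+g}$ for $g<1$ (compare [BSW15, Section 8]).

**Lemma 2** ([BSW15])**.** *$I_\alpha(A;BB'|E)\ge I_\alpha(A;B|E)$ for every state.*

## 4 Unconditional properties

### 4.1 Local operations and shared labels

It is convenient to put $Q_\alpha=\exp\{2\gamma E^{\rm sq}_\alpha/\alpha\}$. By (5), $Q_\alpha$ is the infimum of $N_\psi(\gamma)^{2/\alpha}$ over purifications if $\alpha>1$, and the supremum if $\alpha<1$.

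**Proposition 3.** *$E^{\rm sq}_\alpha$ is symmetric in $A$ and $B$ and does not increase under local operations with shared randomness. For every ensemble $\{q_x,\rho^x_{AB}\}$,*
$$Q_\alpha\Big(\sum_xq_x|x\rangle\langle x|_{A'}\otimes|x\rangle\langle x|_{B'}\otimes\rho^x_{AB}\Big)=\sum_xq_xQ_\alpha(\rho^x),\tag{6}$$
*where the cut on the left is $A'A:B'B$. Moreover,*
$$E^{\rm sq}_\alpha\Big(\sum_xq_x\rho^x\Big)\le\max_xE^{\rm sq}_\alpha(\rho^x).\tag{7}$$

*Proof.* Symmetry follows from duality, since the infimum in (5) runs over both $E$ and $F$. A channel on $B$ is an isometry followed by a partial trace, so Lemma 2 gives monotonicity on $B$. Symmetry then gives monotonicity on $A$.

Every purification of the state in (6) has the form $\psi=\sum_x\sqrt{q_x}|x\rangle_{A'}|x\rangle_{B'}\psi^x$, where $\psi^x$ purifies $\rho^x$. The matrix $V_\psi(\gamma)$ is block diagonal in $x$, with blocks
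$$v_x=q_x^{(1-\gamma)/2}\,\psi_E^{\gamma/2}\psi_F^{\gamma/2}(\psi^x_{AE})^{-\gamma/2}|\psi^x\rangle .$$
We have $q_x\psi^x_E\le\psi_E$, and $t\mapsto t^g$ is operator monotone. So $(q_x\psi^x_E)^{g/2}\psi_E^{-g/2}$ is a contraction, as is the corresponding operator on $F$.

If $\gamma>0$, these two contractions take $v_x$ to $q_x^{\alpha/2}V_{\psi^x}(\gamma)$. Hence
$$N_\psi(\gamma)^{2/\alpha}\ge\sum_xq_xN_{\psi^x}(\gamma)^{2/\alpha}.$$
If $\gamma<0$, their adjoints take $q_x^{\alpha/2}V_{\psi^x}(\gamma)$ to $v_x$, and the inequality is reversed. In both cases equality is achieved, for any choice of the $\psi^x$, by giving copies of $x$ to $E$ and $F$. This proves (6).

Discarding $A'$ and $B'$ gives (7), which extends monotonicity to mixtures of local operations. ∎

### 4.2 Faithfulness and the limit $\alpha\to1$

The first bound below is an analogue of the estimate for conditional entropies in [TCR09]. Put
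$$c_\alpha=10^{-5}\,g\cot(\pi g/2),$$
which is positive for $\alpha<2$.

**Theorem 4.** *For every state on $ABE$, the quantities $I=I(A;B|E)$ and $I_\alpha=I_\alpha(A;B|E)$ satisfy*
$$|I_\alpha-I|\le150\,gL^2,\qquad I_\alpha\ge c_\alpha I^3/L^4 .$$

*Proof.* Fix a purification $\psi$, and write $V=V_\psi$ and $N=N_\psi$.

*Step 1: expansion near zero.* The function $G(z)=\langle\psi[-\bar z],V(z)\rangle$ is entire. Since $\psi[z]=\psi_{BE}^{z/2}|\psi\rangle$, we have $G(0)=1$ and
$$G'(0)=\tfrac12\big(H(BE)+H(AE)-H(E)-H(F)\big)=I/2 .$$
By Lemma 1 and Hölder's inequality, $|G|\le e$ on the disc $|z|\le1/L$. Let $0<h\le1/(2L)$ and $x=\pm h$. Cauchy's estimates give
$$|G(x)-1-xI/2|\le e\sum_{k\ge2}(hL)^k\le6h^2L^2 .\tag{8}$$

Put $X=\psi[x]$ and $Y=V(x)-\psi[x]$. For any unit vector $W$, the function $\langle W[-\bar z],V(z)-\psi[z]\rangle$ vanishes at zero and is bounded by $e+1$ on the disc. Therefore
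$$\|Y\|_{p(x)}\le4hL,\qquad\|X-Y\|_{p(x)}\ge2-\operatorname{Re}G(x).\tag{9}$$
The first inequality follows from the Schwarz lemma and (1). The second follows by pairing $X-Y$ with $\psi[-x]$.

For $x=-h$ we have $2<p(x)\le4$. Combining (2), (8), and (9) with $t^2\ge2t-1$ gives
$$N(-h)^2\le2\operatorname{Re}G(-h)-1+96h^2L^2\le1-hI+108h^2L^2 .\tag{10}$$
Since $N(-h)^2=e^{-hI_{1-h}}\ge1-hI_{1-h}$, we obtain $I_{1-h}\ge I-108hL^2$.

For $x=h$ we have $1<p=p(h)<2$. Combining (3), (8), and (9) with $t^p\ge1+p(t-1)$ gives
$$\log N(h)\le\frac{N(h)^p-1}{p}\le\operatorname{Re}G(h)-1+2(4hL)^p\le\frac{hI}2+73h^2L^2 .$$
The last step uses $h^p\le h^{2-2h}\le e^{2/e}h^2$. Altogether,
$$I-108hL^2\le I_{1-h}\le I_{1+h}\le I+146hL^2 .$$
This proves the first claim for $g\le1/(2L)$. For larger $g$ it holds because $I$ and $I_\alpha$ both lie in $[0,2\log d]$.

*Step 2: passage to other orders.* For the second claim we may assume $g<1$ and $I>0$. Since $I_{1+g}\ge I_{1-g}$, it suffices to bound $I_{1-g}$. Choose $W$ as in (1) for $v=V(-g)$ and $x=-g$, and let
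$$u(z)=1-\operatorname{Re}\langle W[-\bar z],V(z)\rangle .$$
By Lemma 1, $u$ is a non-negative harmonic function on $-1<\operatorname{Re}z<0$. For $0<h\le g$ it satisfies
$$u(-g)=1-N(-g)\le gI_{1-g}/2,\qquad u(-h)\ge1-N(-h).$$

The map $z\mapsto\tan(-\pi z/2)$ takes the strip conformally onto the right half-plane. Harnack's inequality there gives
$$u(-h)\le\frac{\tan(\pi g/2)}{\tan(\pi h/2)}\,u(-g).$$
Take $h=gI/(216L^2)$, which is at most $\min\{g,1/(2L)\}$. Then
$$\frac{hI}2\le1-N(-h)^2\le2u(-h)\le\frac{2g\tan(\pi g/2)}{\pi h}\,I_{1-g}.$$
The first inequality comes from (10), and the last uses $\tan t\ge t$. Substituting the value of $h$ proves the claim, because $\pi/(4\cdot216^2)>10^{-5}$. ∎

**Corollary 5.** *For every bipartite state,*
$$|E^{\rm sq}_\alpha-E^{\rm sq}|\le75\,gL^2,\qquad E^{\rm sq}_\alpha\ge4c_\alpha(E^{\rm sq})^3/L^4 .$$
*In particular, $E^{\rm sq}_\alpha$ is faithful for $\alpha\in(0,1)\cup(1,2)$.*

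*Proof.* The constants in Theorem 4 do not depend on $E$, so we may take the infimum over extensions. Faithfulness then follows from that of $E^{\rm sq}$ [BCY11, LW18]. ∎

The order two is a true exception.

**Proposition 6.** *$E^{\rm sq}_2$ vanishes on every $m\times m$ isotropic state whose fidelity $f$ with $\Phi$ satisfies $1/m^2\le f<(m+1)/(2m)$. For each $m\ge2$, this range includes entangled states.*

*Proof.* For $0\le s<1$, take the asymmetric cloning state [C00]
$$\psi\propto|\Phi\rangle_{BE}|\Phi\rangle_{AF}+s|\Phi\rangle_{AB}|\Phi\rangle_{EF}.$$
As a matrix from $BF$ to $AE$, it is proportional to $\mathbb S+sI=(I+s\mathbb S)\mathbb S$, where $\mathbb S$ is the swap. Since $I+s\mathbb S>0$, its polar part is $\mathbb S$. Also $\psi_E=\psi_F=I/m$. Hence $V_\psi(1)=|\Phi\rangle_{BE}|\Phi\rangle_{AF}$, a product unit vector across $BE:AF$, and $I_2=0$.

The marginal $\psi_{AB}$ is isotropic with $f=(s+1/m)^2/(1+s^2+2s/m)$. This covers the stated range. Isotropic states with $f>1/m$ are entangled [HH99]. ∎

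## 5 Classical communication and additivity

### 5.1 A family of extensions

Equation (6) concerns a label known to both parties. The behavior is different when Alice knows only a row label and Bob only a column label.

**Lemma 7.** *Let $\varphi$ be a unit vector on $ABEF$. Let $X_i$ be unitaries on $AE$, let $Y_j$ be unitaries on $BF$, and put $\varphi^{ij}=(X_i\otimes Y_j)\varphi$. Let $M$ be a real invertible matrix with $\sum_{ij}M_{ij}^2=1$, and put*
$$r_i=\sum_jM_{ij}^2,\qquad c_j=\sum_iM_{ij}^2,\qquad M'=(MM^T)^{-\gamma/2}M .$$
*Then the state*
$$\theta=\sum_{ij}M_{ij}^2\,|i\rangle\langle i|_{A'}\otimes|j\rangle\langle j|_{B'}\otimes\varphi^{ij}_{AB}$$
*has a purification $\psi$ with*
$$N_\psi(\gamma)^{2/\alpha}=\sum_{ij}\Big((r_ic_j)^{\gamma/2}\,|M'_{ij}|\,N_{\varphi^{ij}}(\gamma)\Big)^{2/\alpha}.\tag{11}$$

*Proof.* Take $\psi=\sum_{ij}M_{ij}|ii\rangle_{A'E'}|jj\rangle_{B'F'}\varphi^{ij}$. It arises from $(\sum_{ij}M_{ij}|i\rangle|j\rangle)\otimes\varphi$ by applying the isometries $\sum_i|ii\rangle\langle i|\otimes X_i$ and $\sum_j|jj\rangle\langle j|\otimes Y_j$. These act on opposite sides of the cut $A'E'AE:B'F'BF$. Therefore
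$$\psi_{A'E'AE}^{-\gamma/2}|\psi\rangle=\sum_{ij}M'_{ij}|ii\rangle|jj\rangle(\varphi^{ij}_{AE})^{-\gamma/2}|\varphi^{ij}\rangle .$$
The marginal $\varphi^{ij}_E$ does not depend on $j$, so $\psi_{E'E}=\sum_ir_i|i\rangle\langle i|\otimes\varphi^{ij}_E$. Similarly, $\psi_{F'F}=\sum_jc_j|j\rangle\langle j|\otimes\varphi^{ij}_F$. It follows that
$$V_\psi(\gamma)=\sum_{ij}(r_ic_j)^{\gamma/2}M'_{ij}|ii\rangle_{A'E'}|jj\rangle_{B'F'}V_{\varphi^{ij}}(\gamma).$$
Both $B'E'$ and $A'F'$ hold the pair $(i,j)$. So this matrix is block diagonal, and (11) follows. ∎

The state $\theta$ involves the nonzero entries of $M$, whereas (11) involves those of $M'$. For $\alpha>1$ we will make an entangled block disappear from $M'$. For $\alpha<1$ we will make an uncorrelated block appear in it, as follows.

**Lemma 8.** *Let $\alpha<1$ and $K\ge1$. In Lemma 7, let $i,j\in\{0,\dots,K\}$ and $M=M_0/\sqrt{2K+1}$, where $M_0$ has ones at the positions $(j,j)$ and $(j-1,j)$ and zeros elsewhere. If $A$ is uncorrelated with $BE$ in $\varphi^{K0}$, then*
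$$E^{\rm sq}_\alpha(\theta)\le\frac1g\log\frac{20K^3}g .$$

*Proof.* Let $S=M_0^TM_0$. We have $N_{\varphi^{K0}}(\gamma)=1$ and $r_K=c_0=1/(2K+1)$. The last row of $M_0$ is the last standard basis vector. Keeping only the $(K,0)$ term of (11) therefore gives
$$N_\psi(\gamma)\ge(2K+1)^{-(1-g)/2}\,\big|(S^{g/2})_{K0}\big| .$$

The matrix $S$ is tridiagonal with off-diagonal entries equal to one. Cramer's rule gives $((S+\lambda)^{-1})_{K0}=(-1)^K/\det(S+\lambda)$. Since $\det S=1$, we have $\det(S+\lambda)\le e^{\lambda\tau}$ for $\lambda\ge0$, where $\tau=\operatorname{Tr}S^{-1}$. The matrix $M_0^{-1}$ has entries $\pm1$ on and above the diagonal, so $\tau=(K+1)(K+2)/2\le3K^2$.

Now use the integral representation
$$S^{g/2}=\frac{\sin(\pi g/2)}\pi\int_0^\infty\lambda^{g/2-1}\big(I-\lambda(S+\lambda)^{-1}\big)\,d\lambda .$$
It yields
$$\big|(S^{g/2})_{K0}\big|=\frac{\sin(\pi g/2)}\pi\int_0^\infty\frac{\lambda^{g/2}\,d\lambda}{\det(S+\lambda)}\ge\frac g\pi\,\Gamma(1+g/2)\,\tau^{-1-g/2}.$$
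With $\Gamma(1+g/2)\ge0.88$ and $2K+1\le3K$, we get
$$N_\psi(\gamma)\ge\frac{0.88\,g}{3^{3/2}\pi}K^{-(5+g)/2}\ge\frac g{20K^3}.$$
The claim follows from (5). ∎

### 5.2 Failure of LOCC monotonicity

Let $C_\alpha=g^{-1}\log(20/g)$ for $\alpha<1$, and $C_\alpha=\frac\alpha{2\gamma}\log3$ for $\alpha>1$.

**Theorem 9.** *For every $m\ge2$ there is a state $\theta$ with $E^{\rm sq}_\alpha(\theta)\le C_\alpha$ and the following property.*

1. *If $\alpha\in(0,1)$, local operations and one bit from Alice to Bob convert $\theta$ exactly into $\Phi$, which has $E^{\rm sq}_\alpha=\log m$.*
2. *If $\alpha\in(1,2]$, one bit in each direction converts $\theta$ into a state with $E^{\rm sq}_\alpha\ge\log m-C'_\alpha$, where $C'_\alpha$ depends only on $\alpha$.*

*Consequently, at each of these orders, the increase of $E^{\rm sq}_\alpha$ caused by a single bit from Alice to Bob has no dimension-independent bound.*

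*Proof.* Let $\chi=|\Phi\rangle_{AB}|\Phi\rangle_{E_1F_1}|\Phi\rangle_{E_2F_2}$. Let $S_A$ swap $A$ with $E_1$, and let $S_B$ swap $B$ with $F_2$. After either swap, or both, $A$ is maximally entangled with a part of $F=F_1F_2$. Then $A$ is uncorrelated with $BE$, and the $AB$ marginal is $\pi$.

*Part 1.* Apply Lemma 8 with $K=1$ and $\varphi=\chi\otimes\chi$. Let $X_0$ and $Y_1$ be identities. Let $X_1$ be $S_A$ on the first copy, and let $Y_0$ be $S_B$ on the second. In $\varphi^{10}$ both copies have undergone a swap, so the hypothesis of the lemma holds. Thus $E^{\rm sq}_\alpha(\theta)\le C_\alpha$ for
$$\theta=\tfrac13\Big(|00\rangle\langle00|_{A'B'}\otimes\Phi\otimes\pi+|01\rangle\langle01|_{A'B'}\otimes\Phi\otimes\Phi+|11\rangle\langle11|_{A'B'}\otimes\pi\otimes\Phi\Big).$$
Alice announces $A'$. The parties keep the first pair if its value is 0 and the second pair otherwise. The result is $\Phi$.

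*Part 2.* Apply Lemma 7 with $\varphi=\chi$, $X_0=Y_0=I$, $X_1=S_A$, and $Y_1=S_B$. Let $t=2^{1-\gamma}$, and let $e$ and $f$ be the unit vectors along $(1,t)$ and $(t,-1)$. Take
$$M=\frac{4ee^T-ff^T}{\sqrt{17}},\qquad\text{so that}\qquad M'\propto t^2ee^T-ff^T .$$
Then $M'_{00}=0$, while
$$w:=M_{00}^2=\frac{(4-t^2)^2}{17(1+t^2)^2}>0 .$$
Each of the other three terms in (11) is at most one, because $\|M'\|_\infty\le1$ and $N_{\varphi^{ij}}(\gamma)=1$ for $(i,j)\ne(0,0)$. Hence $E^{\rm sq}_\alpha(\theta)\le C_\alpha$.

Once the parties have exchanged $i$ and $j$, equation (6) gives $Q_\alpha=wm^{2\gamma/\alpha}+1-w$. This proves part 2 with $C'_\alpha=\frac\alpha{2\gamma}\log(1/w)$. One of the two messages causes at least half of the total increase, and by symmetry we may call its sender Alice. ∎

The states in parts 1 and 2 have distillable entanglement at least $\log m$ and $w\log m$, respectively. So $E^{\rm sq}_\alpha$ is not an upper bound on distillable entanglement at any of these orders. Discarding the labels in part 2 also gives
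$$E^{\rm sq}_\alpha\big(w\Phi+(1-w)\pi\big)\le C_\alpha\qquad(1<\alpha\le2,\ \text{all }m).\tag{12}$$

### 5.3 Failure of additivity

The bound in Lemma 8 does not depend on the size of the blocks. One pair of labels can therefore serve any number of tensor factors.

**Theorem 10.** *Let $\alpha\in(0,1)$ and let $K\ge2$ be an integer. If the states $\rho^1,\dots,\rho^n$ satisfy $\rho^k_A\otimes\rho^k_B\le K\rho^k_{AB}$ for all $k$, then*
$$E^{\rm sq}_\alpha(\rho^1\otimes\cdots\otimes\rho^n)\le\frac1{1-\alpha}\log\frac{20K^3}{1-\alpha}.$$
*In particular, $\sup_nE^{\rm sq}_\alpha(\rho^{\otimes n})<\infty$ for every full-rank $\rho$. If $\rho$ is also entangled, then $E^{\rm sq}_\alpha(\rho^{\otimes n})<nE^{\rm sq}_\alpha(\rho)$ for all large $n$.*

*Proof.* First consider a single state $\rho$. The idea is to replace $A$ by a fresh copy in $K$ steps, each of which is invisible on $AB$ for a suitable extension.

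The operator $\rho'=(K\rho-\rho_A\otimes\rho_B)/(K-1)$ is a state with the same marginals as $\rho$. Let $E=A_1J$, where $A_1$ is a copy of $A$ and $J$ has basis $|1\rangle,\dots,|K\rangle$. Write $\rho_{A_1}$ for a copy of $\rho_A$. Define the extensions
$$\xi^0=\rho_{AB}\otimes\rho_{A_1}\otimes I_J/K,$$
$$\xi^j=\frac1K\Big(\rho_A\otimes\rho_B\otimes|j\rangle\langle j|_J+\sum_{l\ne j}\rho'_{AB}\otimes|l\rangle\langle l|_J\Big)\otimes\rho_{A_1}\qquad(1\le j\le K).$$
Each has $AB$ marginal $\rho$ and $AE$ marginal $\omega=\rho_A\otimes\rho_{A_1}\otimes I_J/K$.

For $0\le i\le K$, let $X_i$ swap $A$ and $A_1$ when the value of $J$ is at most $i$. Each $X_i$ commutes with $\omega$. Let $\varphi$ purify $\xi^0$, with $\dim F=\dim ABE$. Purifications of $\omega$ differ by unitaries on $BF$. So we can choose $Y_0=I$ and unitaries $Y_j$ such that $Y_j\varphi$ purifies $X_{j-1}^\dagger\xi^jX_{j-1}$.

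Then $\varphi^{00}_{ABE}=\xi^0$ and $\varphi^{j-1,j}_{ABE}=\xi^j$. The unitary $X_jX_{j-1}^\dagger$ acts only when $J=j$, where $\xi^j$ is invariant under the swap. Hence $\varphi^{jj}_{ABE}=\xi^j$ as well. All blocks on the support of $M_0$ thus have $AB$ marginal $\rho$. On the other hand, $X_K$ is the full swap, so
$$\varphi^{K0}_{ABE}=\rho_A\otimes\rho_{A_1B}\otimes I_J/K .$$
Here $A$ is uncorrelated with $BE$.

For $n$ states, take the tensor products of the respective $\varphi$, $X_i$, and $Y_j$, with the same indices $i,j$ in every factor. Both properties persist. The state $\theta$ of Lemma 8 is then $\rho^1\otimes\cdots\otimes\rho^n$ tensored with a classical state on $A'B'$. Discarding $A'B'$ proves the bound.

A full-rank state satisfies the hypothesis for some $K$. If it is entangled, then $E^{\rm sq}_\alpha(\rho)>0$ by Corollary 5. ∎

**Theorem 11.** *For each $\alpha\in(1,2]$ there are $\varepsilon>0$ and $n$ such that, for all sufficiently large $m$, the state $\rho=(1-\varepsilon)\Phi+\varepsilon\pi$ satisfies $E^{\rm sq}_\alpha(\rho^{\otimes n})<nE^{\rm sq}_\alpha(\rho)$.*

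*Proof.* We first bound one copy from below. Let $\psi$ be any purification of $\rho$. Let $\Psi$ be its matrix from $BF$ to $AE$, and write $\Psi^{(s)}=\Psi|\Psi|^s$. On such matrices, the projector $\Phi_{AB}$ acts as
$$\mathcal E(Z)=I_m\otimes\operatorname{Tr}_1(Z)/m,$$
where $\operatorname{Tr}_1$ is the trace over the $m$-dimensional factor. This map is an average of unitary conjugations, so it contracts every Schatten norm.

The matrix $\Psi_0=\mathcal E(\Psi)$ satisfies $\|\Psi-\Psi_0\|_2\le\sqrt\varepsilon$, and $\Psi_0^{(\gamma)}$ is fixed by $\mathcal E$. Let $C\ge1$ be the constant in Ricard's theorem for $s=\gamma$. Then the matrix
$$\Psi^{(\gamma)}-\mathcal E(\Psi^{(\gamma)})=(\mathrm{id}-\mathcal E)\big(\Psi^{(\gamma)}-\Psi_0^{(\gamma)}\big)$$
has Schatten $p(\gamma)$-norm at most $2C\sqrt\varepsilon$. The matrix $\Psi^{(-\gamma)}$ has Schatten $p(-\gamma)$-norm one, and $\operatorname{Tr}\{\Psi^{(\gamma)\dagger}\Psi^{(-\gamma)}\}=1$. With $\varepsilon=(4C)^{-2}$ we get
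$$\frac12\le\big|\operatorname{Tr}\{\mathcal E(\Psi^{(\gamma)})^\dagger\Psi^{(-\gamma)}\}\big|=\big|\langle\Phi_{AB}V_\psi(-\gamma),V_\psi(\gamma)\rangle\big|\le m^{-\gamma}N_\psi(\gamma).$$
The first inequality is Hölder's across $AE:BF$. The equality holds because the powers of $\psi_E$ and $\psi_F$ commute with $\Phi_{AB}$ and cancel. The last inequality is Hölder's across $BE:AF$, together with part 3 of Lemma 1. Therefore
$$E^{\rm sq}_\alpha(\rho)\ge\log m-\gamma^{-1}\log2 .\tag{13}$$

Now fix $n\ge1/(w\varepsilon)$, with $w$ from (12), and expand $\rho^{\otimes n}$ into products of $\Phi$ and $\pi$. Split the weight $(1-\varepsilon)^n$ of $\Phi^{\otimes n}$ into $n$ equal shares. Combine the $k$th share with weight $\frac{1-w}{wn}(1-\varepsilon)^n$ of the product that has $\pi$ only at position $k$. That product has weight $\varepsilon(1-\varepsilon)^{n-1}$, which suffices by the choice of $n$.

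Each combination has $w\Phi+(1-w)\pi$ at one position and $\Phi$ at the others. Each remaining term has at most $n-1$ factors $\Phi$. Subadditivity, (12), and (7) now give
$$E^{\rm sq}_\alpha(\rho^{\otimes n})\le(n-1)\log m+C_\alpha .$$
For large $m$, this is less than $n$ times the right side of (13). ∎

### 5.4 Other properties

**Proposition 12.** *For $\alpha\in(0,1)\cup(1,2]$, the quantity $E^{\rm sq}_\alpha$ is lockable, is not asymptotically continuous, and violates the monogamy inequality $E^{\rm sq}_\alpha(A;B)+E^{\rm sq}_\alpha(A;C)\le E^{\rm sq}_\alpha(A;BC)$. For $\alpha\in(1,2]$ it is not convex.*

*Proof.* A one-bit message in Theorem 9 is undone by discarding the receiver's copy. So losing one qubit can lower $E^{\rm sq}_\alpha$ by an arbitrary amount, which is locking.

Let $\sigma_q$ equal $\Phi$ with probability $q$ and $\pi$ otherwise, with the label known to both parties. By (6),
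$$E^{\rm sq}_\alpha(\sigma_q)=\frac\alpha{2\gamma}\log\big(qm^{2\gamma/\alpha}+1-q\big).$$
Fix $q\in(0,1)$ and let $m\to\infty$. For $\alpha>1$ the value is $\log m-O(1)$, which contradicts convexity. For $\alpha<1$ it tends to $\frac\alpha{2g}\log\frac1{1-q}$.

Now let $q$ vary slowly with $m$, tending to 0 if $\alpha>1$ and to 1 if $\alpha<1$. The trace distance from $\sigma_q$ to $\sigma_0$, respectively $\sigma_1$, tends to zero, while the values differ by $(1-o(1))\log m$. This rules out asymptotic continuity.

For monogamy, let $A=A_1A_2$, and give a uniformly random label to all three parties.

- For $\alpha>1$, the label selects $\Phi_{A_1B}\otimes\pi_{A_2C}$ or $\pi_{A_1B}\otimes\Phi_{A_2C}$. All three terms of the inequality equal $\log m-O(1)$.
- For $\alpha<1$, it selects $\Phi_{A_1B}\otimes\Phi_{A_2C}$ or $\pi_{A_1B}\otimes\pi_{A_2C}$. All three terms tend to $\frac\alpha{2g}\log2$.

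In both cases the inequality fails for large $m$. ∎

| Property | Status in [SBW15] | Result here |
|---|---|---|
| Monotone under local operations | conditional | holds |
| LOCC monotone | conditional | fails |
| Convex | proved for $\alpha<1$ | fails for $\alpha>1$ |
| Faithful | conditional for $\alpha>1$ | holds exactly when $\alpha\ne2$ |
| Additive | subadditivity proved | fails |
| Monogamous | open | fails |
| Non-lockable | open | fails |
| Asymptotically continuous | open | fails |

*Table 1. Properties of $E^{\rm sq}_\alpha$ for $\alpha\in(0,1)\cup(1,2]$.*

## 6 Rényi quantum discord

The Rényi discord of [SBW15] is $D^\alpha(\overline A;B)=\inf I_\alpha(E;B|X)$. The infimum runs over measurements on $A$, each dilated to an isometry $A\to XE$ with outcome register $X$. With $I$ in place of $I_\alpha$, the same infimum is the usual discord $D(\overline A;B)$ [P12].

**Corollary 13.** *Let $\alpha\in(0,1)\cup(1,2)$ and $L_B=1+\log\dim B$. Then*
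$$|D^\alpha-D|\le150\,gL_B^2,\qquad D^\alpha\ge c_\alpha D^3/L_B^4 .$$
*In particular, $D^\alpha$ vanishes exactly on classical-quantum states.*

*Proof.* Apply Theorem 4 to each dilated measurement and take the infimum. The usual discord vanishes only on classical-quantum states [MBCPV12], and $D^\alpha$ vanishes on all of them [SBW15]. ∎

## 7 Discussion

For $\alpha\in(0,1)\cup(1,2)$, the Rényi squashed entanglement is a faithful monotone under local operations with shared randomness. By Corollary 5, it is also an approximate LOCC monotone when $|\alpha-1|L^2$ is small for both input and output. At a fixed order and in large dimension, classical communication can increase it without bound.

The mechanism is the passage from $M$ to $M'$ in Lemma 7, caused by the factor $\omega_{AE}^{-\gamma/2}$ in (4). Our counterexamples concern this definition only. They make no claim about squashed versions of the quantities in [RAW26, GBT26].

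Three questions remain. We have not determined the regularization of $E^{\rm sq}_\alpha$ for $\alpha>1$. For $\alpha<1$, it would be interesting to identify all states of deficient rank on which the regularization vanishes. Finally, we do not know whether the exponent three in Theorem 4 can be lowered.

## Appendix A: Proofs of the preliminary lemmas

### A.1 Proof of Lemma 1

The use of analytic families to bound conditional mutual information follows [W15]; see also [L26]. The contraction at $\operatorname{Re}z=-1$ below is a form of the operator inequality of Lin, Kim, and Hsieh [LKH23].

The function $V=V_\psi$ is entire and bounded on vertical strips. On the imaginary axis, $\|V(it)\|_2\le1$, since imaginary powers are partial isometries. Let $\Psi$ be the matrix of $\psi$ from $BF$ to $AE$. Write $V(z)=\sum_{ab}|a\rangle_A|b\rangle_BV_{ab}$, and regard each $V_{ab}$ as a matrix from $F$ to $E$. Across $BE:AF$, the matrix of $V(z)$ is then $\sum_{ab}|b\rangle\langle a|\otimes V_{ab}$.

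*The line $\operatorname{Re}z=-1$.* Here $V_{ab}=P_aR_b$, with
$$P_a=\langle a|_A\,\psi_E^{z/2}\psi_{AE}^{-z/2},\qquad R_b=\Psi\,(\psi_F^{z/2})^T|b\rangle_B .$$
Taking partial traces gives $\sum_aP_aP_a^\dagger\le I_E$ and $\sum_bR_b^\dagger R_b\le I_F$. For unit vectors $(x_b)_b$ on $BE$ and $(y_a)_a$ on $AF$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{ab}\langle x_b,P_aR_by_a\rangle\Big|\le\Big(\sum_{ab}\|P_a^\dagger x_b\|^2\Big)^{1/2}\Big(\sum_{ab}\|R_by_a\|^2\Big)^{1/2}\le1 .$$
Thus $\|V(z)\|_\infty\le1$. If $\dim A=\dim B=m$, the matrix of $\Phi_{AB}V(z)$ is $m^{-1}I_m\otimes\sum_aP_aR_a$, whose operator norm is at most $1/m$.

*The line $\operatorname{Re}z=1$.* Here $V_{ab}=\psi_E^{z/2}U_{ab}(\psi_F^{z/2})^T$, where $U=\psi_{AE}^{-z/2}\Psi$ is a partial isometry. For each $a$ we have $\sum_bU_{ab}U_{ab}^\dagger\le I_E$. So the $a$th block column is the product of $\sum_b|b\rangle\otimes\psi_E^{z/2}U_{ab}$ and $(\psi_F^{z/2})^T$, each of 2-norm at most one. Summing over $a$ gives $\|V(z)\|_1\le\dim A$. The exchange $(A,E)\leftrightarrow(B,F)$ gives $\|V(z)\|_1\le\dim B$.

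The three-lines theorem on $-1\le\operatorname{Re}z\le0$ and on $0\le\operatorname{Re}z\le1$ now proves parts 1 and 3.

For part 2, the support projections of $\psi_E$ and $\psi_F$ fix $\psi_{AE}^{-g/2}|\psi\rangle$. Hence $\langle V(-g),V(g)\rangle=1$, and Hölder's inequality applies. ∎

### A.2 Proof of Lemma 2

We include a proof in order to cover singular states explicitly. Let $\psi$ be a purification on $ABB'EF$. Let $V$ refer to the four parties $(A,BB',E,F)$, and let $V'$ refer to $(A,B,E,B'F)$. With $T(z)=\psi_{B'F}^{z/2}\psi_F^{-z/2}$, we have
$$V'(g)=T(g)V(g),\qquad V(-g)=T(g)^\dagger V'(-g).$$
By (5) and duality of Schatten norms, it suffices to show that $T(g)$ is a contraction from the $p(g)$-norm across $BB'E:AF$ to the $p(g)$-norm across $BE:AB'F$.

For $\operatorname{Re}z=0$, the operator $T(z)$ contracts the 2-norm. For $\operatorname{Re}z=1$, it is enough to test the 1-norm on products $x\otimes y$ of unit vectors, where $x=\sum_kx_k\otimes|k\rangle_{B'}$ and $y$ lies in $AF$. The image has 1-norm at most
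$$\sum_k\|x_k\|\,\big\|T(z)(|k\rangle\otimes y)\big\|\le\big\langle y,\operatorname{Tr}_{B'}\{T(z)^\dagger T(z)\}\,y\big\rangle^{1/2}\le1 .$$
Applying the three-lines theorem to $T(z)W[z]$, for an arbitrary unit vector $W$ with $W[z]$ formed across $BB'E:AF$, completes the proof. ∎
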